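\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{frontmatter}
\title{Phases are enough: Exact unimodular expansions in sufficiently redundant tight frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the sums that can be formed from a complex frame by changing the phases of its elements.
We show that if $F$ is any $M\times N$ unit norm tight frame and $\|x\|_\infty\leq1-CM/N$, then $Fx=F\omega$ exactly for some vector $\omega$ whose entries all have modulus one.
Here $C=3\cdot10^5$, and the same holds for every frame once $M/N$ is replaced by the largest leverage score.
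We first deduce that every unit norm tight frame with $N\geq CM$ can be made to sum to zero by complex phases, which minimizes its average coherence and preserves its worst-case coherence and spectral norm.
Next, we prove an approximate version for real frames and signs, with an error of optimal order that does not depend on the dimension.
We then remove the error in the complex case, using the solution of the Kadison--Singer problem and an iteration modeled on that of Nash.
Finally, we show that a loss of order $M/N$ is necessary, and that redundancy two does not guarantee a zero sum.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Redundancy gives a signal many expansions, and applications often call for an expansion of a special form.
In finite dimensions, a \emph{frame} is an $M\times N$ matrix $F=[f_1\cdots f_N]$ of rank $M$.
Its \emph{lower frame bound} is the smallest eigenvalue of $FF^*$.
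The frame is \emph{tight} if $FF^*$ is a multiple of the identity, and \emph{Parseval} if $FF^*=\mathrm{I}$.
When the columns have unit norm, the \emph{worst-case coherence} and \emph{average coherence} are
\begin{equation*}
\mu_F:=\max_{j\neq k}|\langle f_j,f_k\rangle|,
\qquad
\nu_F:=\tfrac{1}{N-1}\max_j\bigg|\sum_{k\neq j}\langle f_j,f_k\rangle\bigg|.
\end{equation*}
Bajwa, Calderbank and Mixon \cite{BCM12} proved guarantees for sparse detection and reconstruction under the Strong Coherence Property, whose second condition, (SCP-2), is $\nu_F\leq\mu_F/\sqrt{M}$.
They observed that (SCP-2) holds whenever $N\geq2M$ and the frame elements sum to zero.
They also observed that multiplying the frame elements by unimodular scalars (\emph{wiggling}) or by signs (\emph{flipping}) affects neither $\mu_F$ nor the spectral norm, and they used random flips to obtain (SCP-2) when $M<(N-1)/(4\log4N)$.

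Together, these observations raise a question.
Can a redundant tight frame always be wiggled so that it sums to zero?
More generally, which vectors have the form $F\omega$ with $|\omega_1|=\cdots=|\omega_N|=1$?
The convex hull of these vectors is $\{Fx:\|x\|_\infty\leq1\}$, so the issue is how much of this convex body is actually attained.
When $M=1$, a zero sum is a closed polygon, which exists as long as no side is longer than the others combined.
The following standard parameter measures the influence of a single frame element in any dimension:

\begin{definition}
The \emph{leverage} of a real or complex $M\times N$ frame $F$ is
\begin{equation*}
\varepsilon_F:=\max_{j\in\{1,\ldots,N\}}f_j^*(FF^*)^{-1}f_j.
\end{equation*}
\end{definition}

Leverage is unchanged by wiggling and by multiplying $F$ on the left by an invertible matrix.
A unit norm frame with lower frame bound $A$ has $\varepsilon_F\leq1/A$, and a unit norm tight frame has $\varepsilon_F=M/N$.
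Our main result is that wiggling attains $Fx$ exactly whenever $\|x\|_\infty\leq1-C\varepsilon_F$, where $C$ is an absolute constant.
No incoherence or randomness is assumed, and there is no other dependence on $M$ or $N$.

Earlier exact results either concern special frames or relax the unimodular constraint.
Idel and Wolf \cite{IW15} used symplectic topology to show that every unitary matrix sends some unimodular vector to another one, which says that a union of two orthonormal bases can be wiggled to sum to zero.
Saunderson et al.~\cite{SCPW12} showed that a real frame with $\varepsilon_F<\frac12$ satisfies $FX=0$ for some positive semidefinite $X$ with unit diagonal; a zero sum corresponds to a complex solution $X$ of rank one.
The equation $F\omega=b$ also appears in constant-envelope precoding, where the case $M=1$ is treated in \cite{ML12}, and approximate solutions for fixed $M$ and large $N$ are given in \cite{ML13}.

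Much more is known about approximate solutions.
Signed sums of unit vectors can always be given length at most $\sqrt{M}$ in $\mathbb{R}^M$; see \cite{ZL26} for a recent refinement.
Guo, Fang and Lu \cite{GFL26} recently proved the Koml\'os conjecture, and Karingula and Lovett \cite{KL26} gave an elementary proof.
Applied to the columns of the projection $F^*(FF^*)^{-1}F$, that theorem gives signs $s$ with $Fs=Fe$ and $\|e\|_\infty=O(\sqrt{\varepsilon_F})$, and for unit norm tight frames it gives average coherence $O(1/\sqrt{MN})$.
Vector balancing in the norm of a zonotope was studied by Bozzai, Reis and Rothvoss \cite{BRR23} and by Reis \cite{R26}.
In a related direction, Akemann and Weaver \cite{AW14} derived an approximate version of Lyapunov's convexity theorem for frame operators from the solution of the Kadison--Singer problem \cite{MSS15}.
Our result may be viewed as an exact Lyapunov theorem for sums of frame elements.

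Section~2 states the main theorem and gives applications.
In Section~3, we improve the error $O(\sqrt{\varepsilon_F})$ above to $O(\varepsilon_F)$.
We use the balancing principle behind \cite{GFL26,KL26}; the new ingredient is a probability density adapted to the frame.
In Section~4, we choose an approximate solution at which the problem is well conditioned, and then correct it to an exact one.
Section~5 shows that the main theorem is optimal apart from the value of $C$.
Our value of $C$ is large and has not been optimized, and the proof establishes existence without giving an efficient algorithm.

We close with some notation.
We write $\mathbb{T}$ for the unit circle in $\mathbb{C}$, $\mathbf{1}$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $x_\mathcal{A}$ for the restriction of $x$ to an index set $\mathcal{A}$.
For self-adjoint matrices, $S\preceq T$ means that $T-S$ is positive semidefinite.
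When we regard $\mathbb{C}^M$ as $\mathbb{R}^{2M}$, the inner product is $\mathrm{Re}(w^*z)$.
Lastly, $\partial_u\psi=\langle\nabla\psi,u\rangle$ denotes the derivative along a vector $u$, which need not have unit norm.

\section{Exact wiggling: Applications to coherence and constant-modulus expansions}

For the remainder of the paper, we fix $C:=3\cdot10^5$.

\begin{theorem}[Exact unimodular expansions]
\label{thm.main}
Let $F$ be a complex $M\times N$ frame, and suppose $x\in\mathbb{C}^N$ satisfies
\begin{equation*}
\|x\|_\infty\leq1-C\varepsilon_F.
\end{equation*}
Then there exists $\omega\in\mathbb{T}^N$ such that $F\omega=Fx$.
\end{theorem}

The hypothesis can only be met when $\varepsilon_F\leq1/C$, in which case $x=0$ is allowed.
Real frames are included, but the phases are complex even then.
We prove the theorem in Section~4, after discussing its consequences.

\subsection{Minimizing average coherence}

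Lemma~7 of \cite{BCM12} gives two identities that each imply (SCP-2).
Wiggling achieves one of them when the redundancy is large, and the other when it is close to one.

\begin{corollary}[Frames with optimal average coherence]
\label{cor.coherence}
Let $F$ be an $M\times N$ unit norm frame.
\begin{enumerate}
\item[(i)] If the lower frame bound of $F$ is at least $C$, for instance if $F$ is tight and $N\geq CM$, then $F$ can be wiggled to a frame $G$ with $\sum_jg_j=0$ and $\nu_G=\frac{1}{N-1}$.
\item[(ii)] If $F$ is tight and $0<C(N-M)\leq N$, then $F$ can be wiggled to a frame $G$ with $G^*G\mathbf{1}=\frac{N}{M}\mathbf{1}$ and $\nu_G=\frac{N-M}{M(N-1)}$.
\end{enumerate}
In both cases, $G$ satisfies (SCP-2).
Moreover, no wiggling of $F$, and no $M\times N$ unit norm tight frame, has smaller average coherence.
\end{corollary}

\begin{proof}
Every $M\times N$ unit norm frame $G$ satisfies
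\begin{equation}
\label{eq.nu}
(N-1)\nu_G=\|(G^*G-\mathrm{I})\mathbf{1}\|_\infty\geq\tfrac{1}{\sqrt{N}}\|(G^*G-\mathrm{I})\mathbf{1}\|\geq\min_\lambda|\lambda-1|,
\end{equation}
where $\lambda$ ranges over the eigenvalues of $G^*G$.

For (i), apply Theorem~\ref{thm.main} with $x=0$ and put $G:=F\,\mathrm{diag}(\omega)$.
Then $G\mathbf{1}=0$, and so $(N-1)\nu_G=1$.
For each competing frame, every nonzero eigenvalue of the Gram matrix is at least $2$, so \eqref{eq.nu} gives optimality.

For (ii), factor the projection $\mathrm{I}-\frac{M}{N}F^*F$ as $E^*E$, where $E$ is an $(N-M)\times N$ Parseval frame.
Then $\varepsilon_E=\frac{N-M}{N}\leq\frac1C$, so Theorem~\ref{thm.main} gives $\omega\in\mathbb{T}^N$ with $E\omega=0$.
Hence $G:=F\,\mathrm{diag}(\omega)$ satisfies $G^*G\mathbf{1}=\frac{N}{M}\mathbf{1}$, and $(N-1)\nu_G=\frac{N}{M}-1\leq1$, which is optimal by \eqref{eq.nu}.

Finally, (SCP-2) follows in both cases from \cite[Lemma~7]{BCM12}, or directly from the Welch bound $\mu_G^2\geq\frac{N-M}{M(N-1)}$.
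\end{proof}

Thus, among complex unit norm tight frames with $N\geq CM$, there is no tradeoff between the two coherence parameters.
One may choose the frame with the best worst-case coherence and then attain the best average coherence by wiggling.
In particular, every equiangular tight frame in this range can be wiggled to one that is centered in the sense of \cite{FJMPW18}.

\subsection{Expansions of constant modulus}

For $b\in\mathbb{C}^M$, let $r(b):=\min\{\|x\|_\infty:Fx=b\}$.
This is the value of a convex program, and it is the quantity controlled by Kashin representations \cite{LV10}.
An expansion of $b$ whose coefficients all have modulus $r$ must have $r\geq r(b)$.
For small leverage, this necessary condition is almost sufficient:

\begin{corollary}
\label{cor.modulus}
Suppose $C\varepsilon_F<1$.
Then for every nonzero $b\in\mathbb{C}^M$ and every $r\geq r(b)/(1-C\varepsilon_F)$, there exists $\omega\in\mathbb{T}^N$ with $b=rF\omega$.
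\end{corollary}

\begin{proof}
Take $x$ attaining $r(b)$, and apply Theorem~\ref{thm.main} to $x/r$.
\end{proof}

\begin{example}
Let $F$ consist of any $M$ rows of the $N\times N$ discrete Fourier transform matrix, so that $\varepsilon_F=M/N$.
Theorem~\ref{thm.main} says that for every sequence bounded in modulus by $1-CM/N$, some unimodular sequence has exactly the same Fourier coefficients at the chosen frequencies.
In particular, the spectrum of a unimodular sequence can be made to vanish on any prescribed set of at most $N/C$ frequencies.
\end{example}

\begin{example}
A partial complex Hadamard matrix is an $M\times N$ matrix with unimodular entries and orthogonal rows.
Its leverage is $M/N$.
If $M\leq N/C$, then Theorem~\ref{thm.main} gives a unimodular vector in its kernel, whose conjugate may be appended as a new row.
Therefore, every partial complex Hadamard matrix that cannot be extended has more than $N/C$ rows.
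\end{example}

\section{Approximate expansions by flipping}

All vectors in this section are real.
The goal is the following theorem, which we will use both to find an approximate solution and to correct it.

\begin{theorem}[Flipping with error proportional to leverage]
\label{thm.flip}
Let $V$ be a real $n\times N$ frame with $\varepsilon_V\leq\varepsilon$, and let $u_1,\ldots,u_L\in\mathbb{R}^n$ satisfy $u_j^*(VV^*)^{-1}u_j\leq\varepsilon$ for every $j$.
\begin{enumerate}
\item[(i)] There exist $s\in\{\pm1\}^L$ and $e\in\mathbb{R}^N$ with $\sum_js_ju_j=Ve$ and $\|e\|_\infty\leq9\pi\varepsilon$.
\item[(ii)] For every $t\in[-1,1]^L$, there exist $s\in\{\pm1\}^L$ and $e\in\mathbb{R}^N$ with $\sum_j(s_j-t_j)u_j=Ve$ and $\|e\|_\infty\leq18\pi\varepsilon$.
\end{enumerate}
\end{theorem}

The $u_j$ may be taken to be the columns of $V$.
Note also that the case $V=\mathrm{I}$, $\varepsilon=1$ of part (i) is the Koml\'os bound.

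\subsection{From slowly varying functions to signs}

The first lemma is not new.
The principle that a density with small directional variation produces signs is due to \cite{GFL26}, and the proof below is the splitting argument of \cite{KL26}, written for densities.
We include it for completeness.

\begin{lemma}[\cite{GFL26,KL26}]
\label{lem.signs}
Let $K\subseteq\mathbb{R}^n$ be compact, convex and symmetric, and let $\psi$ be a nonzero, even, real Lipschitz function that vanishes outside $K$.
If $\gamma>0$ and $\|\partial_{u_j}\psi\|_{L^2}\leq\gamma\|\psi\|_{L^2}$ for $j=1,\ldots,L$, then there are signs $s_j$ such that $\sum_js_ju_j\in18\gamma K$.
\end{lemma}

\begin{proof}
Consider probability densities $p$ on $\mathbb{R}^n\times\{0,1\}^m$, with respect to the product of Lebesgue and counting measure, for which $\{p>0\}$ is bounded.
Vectors in $\mathbb{R}^n$ act by translating the first factor.
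Let $\bar p\in\mathbb{R}^{n+m}$ be the mean of $p$, and put $\Delta(p,v):=\frac12\|p-p(\cdot+v)\|_{L^1}$.
We claim that if $\Delta(p,6w_j)\leq\frac13$ for $j=1,\ldots,L$, then there are signs with
\begin{equation}
\label{eq.claim}
\bar p+\sum_{j=1}^Ls_jw_j\in\mathrm{conv}\{p>0\}.
\end{equation}
We use induction on $L$, for all $m$ at once.
The case $L=0$ holds because the mean of a distribution concentrated on a bounded set lies in the convex hull of that set.
For $L\geq1$, put $v:=3w_L$ and define a density with one more binary coordinate by
\begin{equation*}
q(\xi,0):=\tfrac12\max\{p(\xi+v),p(\xi-v)\},
\qquad
q(\xi,1):=\tfrac12\min\{p(\xi+v),p(\xi-v)\}.
\end{equation*}
Its mean is $(\bar p,\beta)$, where $\beta=\frac12(1-\Delta(p,2v))\geq\frac13$.
Sorting two pairs of numbers does not increase the $\ell^1$ distance between them, and so $\Delta(q,w)\leq\Delta(p,w)$ for every $w\in\mathbb{R}^n$.
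By the inductive hypothesis, there are signs $s_1,\ldots,s_{L-1}$ and a convex combination
\begin{equation*}
\bigg(\bar p+\sum_{j<L}s_jw_j,~\beta\bigg)=\sum_k\lambda_k(\xi_k,c_k),
\qquad q(\xi_k,c_k)>0.
\end{equation*}
In particular, the weights with $c_k=1$ sum to $\beta$.

For each $k$ with $c_k=0$, choose $\tau_k\in\{\pm1\}$ such that $p(\xi_k+\tau_kv)>0$, and let $\alpha:=\sum_{k:c_k=0}\lambda_k\tau_k$.
Since $|\alpha|\leq1-\beta\leq\frac23$, some sign $s_L$ satisfies $|\frac{s_L}{3}-\alpha|\leq\frac13\leq\beta$.
For each $k$ with $c_k=1$, put $\tau_k:=(\frac{s_L}{3}-\alpha)/\beta\in[-1,1]$.
For these $k$, the density $p$ is positive at both $\xi_k+v$ and $\xi_k-v$.
Hence $\xi_k+\tau_kv\in\mathrm{conv}\{p>0\}$ for every $k$.
Since $\sum_k\lambda_k\tau_kv=s_Lw_L$, averaging these points gives \eqref{eq.claim}.

Now normalize so that $\|\psi\|_{L^2}=1$, and take $m=0$, $p:=\psi^2$ and $w_j:=u_j/(18\gamma)$.
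By the Cauchy--Schwarz inequality,
\begin{equation*}
\Delta(p,v)\leq\|\psi-\psi(\cdot+v)\|_{L^2}\leq\|\partial_v\psi\|_{L^2},
\end{equation*}
and so $\Delta(p,6w_j)\leq\frac13$.
Since $\bar p=0$ and $\{p>0\}\subseteq K$, the result follows from \eqref{eq.claim}.
\end{proof}

\subsection{A slowly varying function on a zonotope}

We will apply Lemma~\ref{lem.signs} with $K$ equal to the image of a cube under $V$.
The image of a product density on the cube is too concentrated for our purposes.
Indeed, a sum of $N$ independent variables in $[-1,1]$ has standard deviation at most $\sqrt{N}$, although the whole interval $[-N,N]$ is available.
The next lemma constructs a density that uses the available room.

\begin{lemma}
\label{lem.density}
Let $V$ be a real $n\times N$ Parseval frame with $\|v_j\|^2\leq\varepsilon$ for every $j$, and let $K:=V[-\frac\pi2,\frac\pi2]^N$.
Then there is a nonzero, even Lipschitz function $\psi\geq0$ that vanishes outside $K$ and satisfies
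\begin{equation*}
\|\partial_u\psi\|_{L^2}\leq\sqrt{\varepsilon}\,\|u\|\,\|\psi\|_{L^2}\qquad\mbox{for every }u\in\mathbb{R}^n.
\end{equation*}
\end{lemma}

\begin{proof}
We begin by choosing coordinates on the interior $\Omega$ of $K$.
For $z\in\mathbb{R}^n$, write $g_j:=\langle z,v_j\rangle$ and $D:=\mathrm{diag}(1+g_j^2)$, and define
\begin{equation*}
T(z):=\sum_{j=1}^N\arctan(g_j)\,v_j.
\end{equation*}
This is the gradient of $\sum_jh(g_j)$, where $h(t):=\int_0^t\arctan\tau\,\mathrm{d}\tau$, and its Jacobian $VD^{-1}V^*$ is positive definite.
Hence $T$ is a diffeomorphism onto an open subset of $K$.
Conversely, each $b\in\Omega$ equals $Vy$ for some $y$ with $\|y\|_\infty<\frac\pi2$.
The function $z\mapsto\sum_j(h(g_j)-y_jg_j)$ then tends to infinity with $\|z\|$, and its minimizer satisfies $T(z)=b$.
Thus $T$ maps $\mathbb{R}^n$ onto $\Omega$.
From now on, we view $z=T^{-1}(b)$, $g_j$ and $D$ as functions of $b\in\Omega$.
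Note that $z$ is odd, and that $\|z\|\rightarrow\infty$ as $b$ approaches the boundary of $\Omega$.

Define
\begin{equation*}
\psi(b):=\prod_{j=1}^N(1+g_j^2)^{-\varepsilon/2}\quad\mbox{for }b\in\Omega,
\end{equation*}
and $\psi:=0$ elsewhere.
Since $\mathrm{d}b=\sum_j(1+g_j^2)^{-1}v_j\,\mathrm{d}g_j$, we have $\mathrm{d}\log\psi=-\varepsilon\sum_jg_j(1+g_j^2)^{-1}\mathrm{d}g_j=-\varepsilon\langle z,\mathrm{d}b\rangle$, that is,
\begin{equation}
\label{eq.gradient}
\nabla\psi=-\varepsilon\psi z.
\end{equation}
Next, $g_j^2\leq\varepsilon\|z\|^2$ and $\sum_jg_j^2=\|z\|^2$.
For $z\neq0$, concavity gives $\log(1+g_j^2)\geq\frac{g_j^2}{\varepsilon\|z\|^2}\log(1+\varepsilon\|z\|^2)$, and summing over $j$ yields
\begin{equation}
\label{eq.decay}
\psi^2\leq\frac{1}{1+\varepsilon\|z\|^2}.
\end{equation}
By \eqref{eq.gradient} and \eqref{eq.decay}, $\psi$ tends to zero at the boundary of the convex set $\Omega$, and $\|\nabla\psi\|\leq\sqrt\varepsilon$ inside it.
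Therefore $\psi$ is Lipschitz on $\mathbb{R}^n$.

It remains to estimate the directional derivatives.
Fix $u\in\mathbb{R}^n$.
Then
\begin{equation}
\label{eq.parts}
\partial_u\big(\psi^2\langle z,u\rangle\big)=\psi^2\,u^*(VD^{-1}V^*)^{-1}u-2\varepsilon\psi^2\langle z,u\rangle^2.
\end{equation}
Since $VV^*=\mathrm{I}$, the Cauchy--Schwarz inequality gives $\langle u,w\rangle^2\leq(u^*VDV^*u)(w^*VD^{-1}V^*w)$ for every $w$.
Taking $w=(VD^{-1}V^*)^{-1}u$, we obtain
\begin{equation}
\label{eq.hessian}
0\leq u^*(VD^{-1}V^*)^{-1}u\leq\sum_{j=1}^N(1+g_j^2)\langle u,v_j\rangle^2.
\end{equation}
By \eqref{eq.decay} and \eqref{eq.hessian}, both terms on the right-hand side of \eqref{eq.parts} are bounded, and $\psi^2\langle z,u\rangle$ tends to zero at the boundary.
Integrating along the chords of $\Omega$ parallel to $u$ therefore shows that \eqref{eq.parts} has integral zero.
Let $\mathbb{E}$ denote expectation with respect to the density proportional to $\psi^2$, and put $m:=\max_j\mathbb{E}g_j^2$, which is finite by \eqref{eq.decay}.
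We have shown that
\begin{equation}
\label{eq.self}
2\varepsilon\,\mathbb{E}\langle z,u\rangle^2\leq\sum_{j=1}^N(1+\mathbb{E}g_j^2)\langle u,v_j\rangle^2\leq(1+m)\|u\|^2.
\end{equation}
This inequality bounds its own right-hand side: taking $u=v_j$ and maximizing over $j$ gives $2m\leq1+m$, and so $m\leq1$.
Now \eqref{eq.gradient} and \eqref{eq.self} give
\begin{equation*}
\frac{\|\partial_u\psi\|_{L^2}^2}{\|\psi\|_{L^2}^2}=\varepsilon^2\,\mathbb{E}\langle z,u\rangle^2\leq\varepsilon\|u\|^2.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.flip}]
After multiplying all vectors by $(VV^*)^{-1/2}$, we may assume that $V$ is Parseval and that every $v_j$ and $u_j$ has squared norm at most $\varepsilon$.
Part (i) then follows from Lemmas~\ref{lem.signs} and~\ref{lem.density} with $\gamma=\varepsilon$, since $18\varepsilon\cdot\frac\pi2=9\pi\varepsilon$.

For (ii), we use the binary rounding of Lov\'asz, Spencer and Vesztergombi \cite{LSV86}.
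Let $\Gamma_k:=(-1+2^{1-k}\mathbb{Z})\cap[-1,1]$, so that $\Gamma_0=\{\pm1\}$.
Suppose $t\in\Gamma_k^L$ with $k\geq1$.
Apply (i) to those $u_j$ for which $t_j\notin\Gamma_{k-1}$, and add $2^{1-k}s_j$ to each such $t_j$.
This produces a point of $\Gamma_{k-1}^L$, and it changes $\sum_jt_ju_j$ by $Ve$ with $\|e\|_\infty\leq2^{1-k}\cdot9\pi\varepsilon$.
Repeating down to $\Gamma_0$ gives a total error of at most $18\pi\varepsilon$.
The case of general $t$ follows by compactness.
\end{proof}

\section{Exact expansions by wiggling}

Throughout this section, $F$ is a complex $M\times N$ Parseval frame with $\|f_j\|^2\leq\varepsilon$ for every $j$.
We will correct an approximate solution by moving each coefficient perpendicularly to itself, and so we need to know that such moves can reach every direction.

\begin{definition}
For $y\in\mathbb{C}^N$, the \emph{tangential bound} of $F$ at $y$ is
\begin{equation*}
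\sigma(y):=\min_{z\in\mathbb{C}^M,~\|z\|=1}\bigg(\sum_{j=1}^N\big(\mathrm{Im}(\overline{y_j}\,f_j^*z)\big)^2\bigg)^{1/2}.
\end{equation*}
\end{definition}

Since $\mathrm{Im}(\overline{y_j}f_j^*z)=\mathrm{Re}((\mathrm{i}y_jf_j)^*z)$, the number $\sigma(y)^2$ is the lower frame bound of the vectors $\mathrm{i}y_jf_j$ in $\mathbb{R}^{2M}$.
It can vanish even though $F$ is Parseval, as it does when $F$ and $y$ are both real.
Because $\|F^*z\|=\|z\|$, we have
\begin{equation}
\label{eq.lipschitz}
|\sigma(y)-\sigma(y')|\leq\|y-y'\|_\infty.
\end{equation}

\subsection{A well-conditioned approximate solution}

Each $x_j$ lies on many chords of the unit circle.
We will first choose one chord for each $j$ in such a way that the tangential bound is large for \emph{every} choice of endpoints.
Theorem~\ref{thm.flip} is then free to choose the endpoints.
The chords are chosen with the following result of Marcus, Spielman and Srivastava:

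\begin{theorem}[{\cite[Theorem~1.4]{MSS15}}]
\label{thm.mss}
Let $\xi_1,\ldots,\xi_N$ be independent random vectors in $\mathbb{C}^n$, each taking finitely many values, with $\sum_j\mathbb{E}\xi_j\xi_j^*=\mathrm{I}$ and $\mathbb{E}\|\xi_j\|^2\leq\delta$ for every $j$.
Then $\sum_j\xi_j\xi_j^*\preceq(1+\sqrt\delta)^2\mathrm{I}$ with positive probability.
\end{theorem}

The same conclusion holds when $\sum_j\mathbb{E}\xi_j\xi_j^*\preceq\mathrm{I}$, since we may append short deterministic vectors to make up the difference.

\begin{lemma}
\label{lem.approx}
Suppose $0<\eta\leq1$ and $\|x\|_\infty\leq1-\eta$.
Then there exist $\varphi\in\mathbb{T}^N$ and $y\in\mathbb{C}^N$ such that
\begin{equation*}
Fy=Fx,\qquad\|y-\varphi\|_\infty\leq80\varepsilon,\qquad36\,\sigma(\varphi)^2\geq\eta-1500\varepsilon.
\end{equation*}
\end{lemma}

\begin{proof}
Absorbing the phase of $x_j$ into $f_j$ does not affect the statement, so we assume $0\leq x_j\leq1-\eta$.

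We first partition the indices.
Let $\alpha_j,\beta_j\in\mathbb{R}^{2M}$ be the real vectors corresponding to $f_j$ and $\mathrm{i}f_j$.
Put $\kappa:=50\varepsilon$, and define
\begin{equation*}
S_\alpha:=\kappa\mathrm{I}+\sum_j\alpha_j\alpha_j^*,\qquad S_\beta:=\kappa\mathrm{I}+\sum_j\beta_j\beta_j^*.
\end{equation*}
Place each $j$ in one of two sets $\mathcal{A}$ and $\mathcal{B}$, independently and with equal probability.
Let $\xi_j:=\sqrt2(S_\alpha^{-1/2}\alpha_j,0)$ if $j\in\mathcal{A}$, and $\xi_j:=\sqrt2(0,S_\beta^{-1/2}\beta_j)$ if $j\in\mathcal{B}$.
Then $\sum_j\mathbb{E}\xi_j\xi_j^*\preceq\mathrm{I}$ and $\mathbb{E}\|\xi_j\|^2\leq2\varepsilon/\kappa=\frac1{25}$.
Since $(1+\frac15)^2\leq\frac32$, Theorem~\ref{thm.mss} provides a partition with
\begin{equation*}
\sum_{j\in\mathcal{A}}\alpha_j\alpha_j^*\preceq\tfrac34S_\alpha,\qquad\sum_{j\in\mathcal{B}}\beta_j\beta_j^*\preceq\tfrac34S_\beta.
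\end{equation*}
For a unit vector $z\in\mathbb{C}^M$, write $F^*z=a+\mathrm{i}b$ with $a,b\in\mathbb{R}^N$.
Then $a_j$ and $b_j$ are the real inner products of $z$ with $\alpha_j$ and $\beta_j$, and the above inequalities rearrange to
\begin{equation}
\label{eq.partition}
\|a_\mathcal{A}\|^2\leq3\|a_\mathcal{B}\|^2+3\kappa,\qquad\|b_\mathcal{B}\|^2\leq3\|b_\mathcal{A}\|^2+3\kappa.
\end{equation}

We use the horizontal chord through $x_j$ for $j\in\mathcal{A}$, and the vertical chord for $j\in\mathcal{B}$.
That is, given any $s\in\{\pm1\}^N$, we define
\begin{equation*}
\varphi_j:=\left\{\begin{array}{ll}s_j,&j\in\mathcal{A},\\x_j+\mathrm{i}s_j\sqrt{1-x_j^2},&j\in\mathcal{B}.\end{array}\right.
\end{equation*}
With $z$, $a$ and $b$ as above, put $c_j:=\mathrm{Im}(\overline{\varphi_j}(a_j+\mathrm{i}b_j))$.
For $j\in\mathcal{A}$ we have $|c_j|=|b_j|$, and so \eqref{eq.partition} gives
\begin{equation*}
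\|b_\mathcal{B}\|^2\leq3\|c\|^2+3\kappa,\qquad\|b\|^2\leq4\|c\|^2+3\kappa.
\end{equation*}
For $j\in\mathcal{B}$ we have $c_j=x_jb_j-s_j(1-x_j^2)^{1/2}a_j$ and $1-x_j^2\geq\eta$, and so
\begin{equation*}
\eta\|a_\mathcal{B}\|^2\leq2\|c\|^2+2\|b_\mathcal{B}\|^2\leq8\|c\|^2+6\kappa.
\end{equation*}
Combining these bounds with $\|a\|^2+\|b\|^2=1$, \eqref{eq.partition} and $\eta\leq1$ gives
\begin{equation*}
\eta\leq4\eta\|a_\mathcal{B}\|^2+3\kappa+\|b\|^2\leq36\|c\|^2+30\kappa.
\end{equation*}
Minimizing over $z$ proves the bound on $\sigma(\varphi)$, whatever the signs may be.

Finally, we choose the signs.
We have $F(\varphi-x)=\sum_j(s_j-t_j)u_j$, where $t_j:=x_j$ and $u_j:=\alpha_j$ for $j\in\mathcal{A}$, while $t_j:=0$ and $u_j:=(1-x_j^2)^{1/2}\beta_j$ for $j\in\mathcal{B}$.
The $2N$ vectors $\alpha_j,\beta_j$ form a Parseval frame for $\mathbb{R}^{2M}$ with leverage at most $\varepsilon$.
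Theorem~\ref{thm.flip}(ii) therefore gives signs for which $F(\varphi-x)=Fe$, where the real and imaginary parts of each $e_j$ are at most $18\pi\varepsilon$ in absolute value.
Since $18\pi\sqrt2<80$, we may take $y:=\varphi-e$.
\end{proof}

\subsection{Removing the error}

The error in Lemma~\ref{lem.approx} is small in each coordinate, but its Euclidean norm may grow with $N$, and so the usual inverse function theorem does not give a dimension-free correction.
Instead, we borrow the idea behind Nash's $C^1$ isometric embedding theorem \cite{N54}: start with a solution that is slightly too short, and lengthen it by perpendicular perturbations of geometrically decreasing size.
In our setting, Theorem~\ref{thm.flip} supplies perturbations that have nearly prescribed lengths and lie exactly in the kernel of $F$.

\begin{lemma}
\label{lem.exact}
Suppose $0<\delta<1$, and $y\in\mathbb{C}^N$ satisfies
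\begin{equation}
\label{eq.invariant}
\tfrac\delta2\leq1-|y_j|^2\leq\delta\quad\mbox{for every }j,\qquad\sigma(y)\geq2\sqrt\delta+32\sqrt\varepsilon.
\end{equation}
Then there exists $\omega\in\mathbb{T}^N$ with $F\omega=Fy$ and $\|\omega-y\|_\infty\leq2\sqrt\delta$.
\end{lemma}

\begin{proof}
We will construct $y'$ with $Fy'=Fy$ and $\|y'-y\|_\infty\leq\sqrt\delta$ that satisfies \eqref{eq.invariant} with $\frac\delta4$ in place of $\delta$.
Iterating then gives a sequence whose steps have total length at most $\sum_{k\geq0}2^{-k}\sqrt\delta=2\sqrt\delta$ in $\ell^\infty$, and its limit is the desired $\omega$.

Each $y_j$ is nonzero, so we may define $v_j:=\mathrm{i}\frac{y_j}{|y_j|}f_j$.
Let $V$ be the real $2M\times N$ matrix with these columns.
Since $|y_j|\leq1$, we have $VV^*\succeq\sigma(y)^2\mathrm{I}\succeq1024\varepsilon\mathrm{I}$.
Hence $V$ is a real frame with $\varepsilon_V\leq\frac1{1024}$.
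Put
\begin{equation*}
w_j:=\Big(1-|y_j|^2-\tfrac{3\delta}{16}\Big)^{1/2}\in[0,\sqrt\delta].
\end{equation*}
Applying Theorem~\ref{thm.flip}(i) to the vectors $w_jv_j/\sqrt\delta$ gives signs $s_j$ and $e\in\mathbb{R}^N$ with
\begin{equation*}
\sum_js_jw_jv_j=Ve,\qquad\|e\|_\infty\leq\tfrac{9\pi}{1024}\sqrt\delta\leq0.03\sqrt\delta.
\end{equation*}
The real numbers $\theta_j:=s_jw_j-e_j$ therefore satisfy $V\theta=0$ and
\begin{equation*}
|\theta_j^2-w_j^2|\leq(0.06+0.0009)\delta\leq\tfrac\delta{16}.
\end{equation*}
Define $y_j':=y_j+\mathrm{i}\theta_j\frac{y_j}{|y_j|}$.
Then $F(y'-y)=V\theta=0$.
Also, $|y_j'|^2=|y_j|^2+\theta_j^2$, and so
\begin{equation*}
1-|y_j'|^2=\tfrac{3\delta}{16}+w_j^2-\theta_j^2\in\big[\tfrac\delta8,\tfrac\delta4\big].
\end{equation*}
In particular, $\theta_j^2\leq1-|y_j|^2\leq\delta$, which gives $\|y'-y\|_\infty\leq\sqrt\delta$.
Lastly, \eqref{eq.lipschitz} implies $\sigma(y')\geq\sigma(y)-\sqrt\delta\geq2\sqrt{\delta/4}+32\sqrt\varepsilon$.
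\end{proof}

With both lemmas in hand, it only remains to match their constants.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Replacing $F$ by $(FF^*)^{-1/2}F$, we may assume that $F$ is Parseval with $\|f_j\|^2\leq\varepsilon:=\varepsilon_F\leq1/C$.
Put $d:=80\varepsilon$, $r:=1-4d$ and $\eta:=(C-320)\varepsilon\in(0,1]$.
Then $r(1-\eta)\geq1-C\varepsilon$, and so $\|x/r\|_\infty\leq1-\eta$.
Applying Lemma~\ref{lem.approx} to $x/r$ gives $\varphi\in\mathbb{T}^N$ and $\tilde y\in\mathbb{C}^N$ with
\begin{equation*}
F\tilde y=\tfrac1rFx,\qquad\|\tilde y-\varphi\|_\infty\leq d,\qquad\sigma(\varphi)^2\geq\tfrac{C-1820}{36}\varepsilon\geq8100\varepsilon.
\end{equation*}
Let $y:=r\tilde y$.
Then $Fy=Fx$ and $1-5d\leq|y_j|\leq1-3d$.
Since $d\leq\frac19$, it follows that $5d\leq1-|y_j|^2\leq10d$, which is the first condition in \eqref{eq.invariant} with $\delta:=10d=800\varepsilon<1$.
Furthermore, $\|y-\varphi\|_\infty\leq5d=400\varepsilon\leq\sqrt\varepsilon$, and so \eqref{eq.lipschitz} gives
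\begin{equation*}
\sigma(y)\geq89\sqrt\varepsilon\geq(2\sqrt{800}+32)\sqrt\varepsilon=2\sqrt\delta+32\sqrt\varepsilon.
\end{equation*}
Lemma~\ref{lem.exact} now provides $\omega\in\mathbb{T}^N$ with $F\omega=Fy=Fx$.
\end{proof}

\section{Fundamental limits on wiggling}

In this section, we examine the hypotheses of our results.
We start with two simple obstructions.

\begin{example}
Let $V$ be the $1\times N$ all-ones matrix with $N$ odd, so that $\varepsilon_V=\frac1N$.
Every signed sum of its columns is odd, and so $Vs=Ve$ forces $\|e\|_\infty\geq\varepsilon_V$.
Thus the error in Theorem~\ref{thm.flip} has the optimal order, and Theorem~\ref{thm.main} fails if wiggling is replaced by flipping.
\end{example}

\begin{example}
Take many copies of each of the first $M-1$ identity basis elements, together with a single copy of the last.
This frame can be arbitrarily redundant, and with equal multiplicities its squared spectral norm is $\frac{N-1}{M-1}$, yet no wiggling sums to zero.
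Hence the lower frame bound in Corollary~\ref{cor.coherence}(i) cannot be traded for high redundancy and a nearly minimal spectral norm.
\end{example}

When $M=1$ and $N\geq2$, a unit norm frame attains the entire disk of radius $N$, so one might hope to remove the loss $C\varepsilon_F$ from Theorem~\ref{thm.main}.
Already in three dimensions, this is impossible:

\begin{theorem}[A loss of order $M/N$ is necessary]
\label{thm.sharp}
Suppose $M$ is a multiple of $3$ and $N\geq2M$ is a multiple of $M$.
Then there exist an $M\times N$ unit norm tight frame $F$ and a vector $x$ with $\|x\|_\infty=1-\frac{M}{100N}$ such that $F\omega\neq Fx$ for every $\omega\in\mathbb{T}^N$.
\end{theorem}

\begin{proof}
By taking direct sums, it suffices to treat $M=3$.
Write $N=3(n+1)$ and $\zeta:=\mathrm{e}^{2\pi\mathrm{i}/3}$, and consider the orthonormal basis
\begin{equation*}
v_0:=\tfrac1{\sqrt3}(1,\zeta,\zeta^2),\qquad
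v_1:=\tfrac1{\sqrt2}\Big(\tfrac1{\sqrt3}\mathbf{1}+\overline{v_0}\Big),\qquad
v_2:=\tfrac1{\sqrt2}\Big(\tfrac1{\sqrt3}\mathbf{1}-\overline{v_0}\Big).
\end{equation*}
Let $F$ consist of this basis and $n$ copies of the identity basis.
Let $x^\circ$ assign the coefficient $0$ to $v_0$ and $1$ to every other frame element, so that $Fx^\circ=(n+\sqrt{2/3})\mathbf{1}$.
Put $x:=(1-\frac1{100(n+1)})x^\circ$.
Then $F(x^\circ-x)=\tau\mathbf{1}$ with $0<\tau\leq\frac1{100}$.

Suppose $F\omega=Fx$ with $\omega\in\mathbb{T}^N$, and let $\omega_0,\omega_1,\omega_2$ be the coefficients of $v_0,v_1,v_2$.
Then
\begin{equation}
\label{eq.sharp}
\tau\mathbf{1}=F(x^\circ-\omega)=q+p-\omega_0v_0,\qquad p:=(1-\omega_1)v_1+(1-\omega_2)v_2,
\end{equation}
where $q$ is the contribution of the identity bases, whose entries have nonnegative real part.
The entries of $v_0$ sum to zero, while those of $v_1$ and $v_2$ each sum to $\sqrt{3/2}$.
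Summing the real parts of the entries in \eqref{eq.sharp} therefore gives $\sqrt{3/2}\,(2-\mathrm{Re}\,\omega_1-\mathrm{Re}\,\omega_2)\leq3\tau$, and so
\begin{equation*}
\|p\|^2=2(2-\mathrm{Re}\,\omega_1-\mathrm{Re}\,\omega_2)\leq2\sqrt6\,\tau<\tfrac1{20}.
\end{equation*}
On the other hand, the entries of $\omega_0v_0$ are equally spaced on the circle of radius $\frac1{\sqrt3}$, so one of them has real part at most $-\frac1{2\sqrt3}$.
That entry of \eqref{eq.sharp} gives $\tau\geq\frac1{2\sqrt3}-\frac1{\sqrt{20}}>\frac1{20}$, a contradiction.
\end{proof}

Lastly, we return to zero sums.
A zero sum implies (SCP-2) as soon as $N\geq2M$ \cite{BCM12}, and a union of two orthonormal bases can always be wiggled to sum to zero \cite{IW15}.
Nevertheless, redundancy two is not enough in general.

\begin{theorem}
\label{thm.two}
For every even $M$, there is an $M\times2M$ unit norm tight frame that cannot be wiggled to sum to zero.
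\end{theorem}

\begin{proof}
By taking direct sums, it suffices to treat $M=2$.
Let $F$ be the $2\times4$ equiangular tight frame with columns $(1,0)$ and $\frac1{\sqrt3}(1,\sqrt2\,\mathrm{e}^{2\pi\mathrm{i}k/3})$ for $k=0,1,2$, so that $|\langle f_j,f_k\rangle|^2=\frac13$ for $j\neq k$.
The matrix $2\mathrm{I}-F^*F$ is positive semidefinite of rank $2$.
It therefore equals $H^*H$ for a $2\times4$ matrix $H$ with unit norm columns and $|\langle h_j,h_k\rangle|^2=\frac13$ for $j\neq k$.

Suppose $F\omega=0$ with $\omega\in\mathbb{T}^4$.
Then $\omega=H^*z$ for $z:=\frac12H\omega$, and so $h_j^*(zz^*-\mathrm{I})h_j=0$ for every $j$.
The four matrices $h_jh_j^*$ have the invertible Gram matrix $\frac23\mathrm{I}+\frac13\mathbf{1}\mathbf{1}^*$, so they span the self-adjoint $2\times2$ matrices.
Hence $zz^*=\mathrm{I}$, which is impossible because $zz^*$ has rank at most one.
\end{proof}

Corollary~\ref{cor.coherence} and Theorem~\ref{thm.two} show that there is a finite critical redundancy, independent of the dimension, above which every unit norm tight frame can be wiggled to sum to zero.
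It lies between $2$ and $3\cdot10^5$, and we leave its value as an open problem.

\begin{thebibliography}{99}

\bibitem{AW14}
C.~Akemann, N.~Weaver, A Lyapunov-type theorem from Kadison--Singer, Bull. London Math. Soc. 46 (2014) 517--524.

\bibitem{BCM12}
W.U.~Bajwa, R.~Calderbank, D.G.~Mixon, Two are better than one: Fundamental parameters of frame coherence, Appl. Comput. Harmon. Anal. 33 (2012) 58--78; arXiv:1103.0435.

\bibitem{BRR23}
R.~Bozzai, V.~Reis, T.~Rothvoss, The vector balancing constant for zonotopes, in: Proc. 64th IEEE Symposium on Foundations of Computer Science, 2023.

\bibitem{FJMPW18}
M.~Fickus, J.~Jasper, D.G.~Mixon, J.D.~Peterson, C.E.~Watson, Equiangular tight frames with centroidal symmetry, Appl. Comput. Harmon. Anal. 44 (2018) 476--496.

\bibitem{GFL26}
S.~Guo, E.X.~Fang, J.~Lu, Vector balancing and directional total variation, preprint, 2026.

\bibitem{IW15}
M.~Idel, M.M.~Wolf, Sinkhorn normal form for unitary matrices, Linear Algebra Appl. 471 (2015) 76--84.

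\bibitem{KL26}
S.R.~Karingula, S.~Lovett, An elementary proof of the Koml\'os conjecture, preprint, 2026.

\bibitem{LSV86}
L.~Lov\'asz, J.~Spencer, K.~Vesztergombi, Discrepancy of set-systems and matrices, European J. Combin. 7 (1986) 151--160.

\bibitem{LV10}
Yu.~Lyubarskii, R.~Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inform. Theory 56 (2010) 3491--3501.

\bibitem{MSS15}
A.W.~Marcus, D.A.~Spielman, N.~Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem, Ann. of Math. 182 (2015) 327--350.

\bibitem{ML12}
S.K.~Mohammed, E.G.~Larsson, Single-user beamforming in large-scale MISO systems with per-antenna constant-envelope constraints: The doughnut channel, IEEE Trans. Wireless Commun. 11 (2012) 3992--4005.

\bibitem{ML13}
S.K.~Mohammed, E.G.~Larsson, Per-antenna constant envelope precoding for large multi-user MIMO systems, IEEE Trans. Commun. 61 (2013) 1059--1071.

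\bibitem{N54}
J.~Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954) 383--396.

\bibitem{R26}
V.~Reis, Optimal vector balancing for zonotopes, preprint, 2026.

\bibitem{SCPW12}
J.~Saunderson, V.~Chandrasekaran, P.A.~Parrilo, A.S.~Willsky, Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting, SIAM J. Matrix Anal. Appl. 33 (2012) 1395--1416.

\bibitem{ZL26}
C.~Zhao, M.~Li, A sharp parity bound for signed sums of Euclidean unit vectors, arXiv:2611.40315, 2026.

\end{thebibliography}

\end{document}
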